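# The Price of Rewriting Once: Size Bounds for OWL-Aware SHACL Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oudshoorn, Gorczyca and Arndt compile an acyclic OWL EL⁻ ontology into a SHACL shapes graph, so that data can be validated without a reasoner. Their rewriting has polynomial size. We show that it is incorrect on nested role chains, and that no correct rewriting has polynomial size in general. Here, as in their work, path expressions are written out in full, while shapes may be shared.

We then determine the worst-case size up to constants in the exponent. For $k$ role names and chain axioms nested to depth $d\ge1$, with $k/d$ above a constant and inputs of size at most $k^3$, it is $2^{\Theta(d\log^2(k/d))}$. This is superpolynomial already for $d=1$, and it reaches $2^{\Theta(k)}$ when the depth is unrestricted. Stratified recursion lowers the size to $2^{\Theta(d\log(k/d))}$ if the constraints use chain-dependent roles only existentially. One disjointness constraint cancels this gain. The lower bounds are unconditional, and hold for rewritings with negation, counting, nominals, inverse roles and path comparisons.

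**Keywords:** SHACL validation · OWL reasoning · Rewriting · Lower bounds

## 1 Introduction

SHACL [13] describes what an RDF graph should look like, whereas an OWL ontology describes what else follows from it. To respect both, one may compile the ontology into the shapes and pass the result to an ordinary validator. Such rewritings are known for OWL QL [1,18] and for more expressive Horn logics [16]. They can be exponentially large, which is attributed to existential restrictions on the right-hand side of axioms.

Oudshoorn, Gorczyca and Arndt [15] therefore propose OWL EL⁻. This fragment drops those restrictions but keeps role inclusions $p'\sqsubseteq p$ and chain axioms $p'\circ p\sqsubseteq p$. Their rewriting replaces each role by a path of the form $(p_1\cup\dots\cup p_i)^*\cdot(p'_1\cup\dots\cup p'_j)$, and so has polynomial size.

Two axioms show that such paths are too simple.

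```
:locatedIn  owl:propertyChainAxiom ( :partOf    :locatedIn  ) .
:governedBy owl:propertyChainAxiom ( :locatedIn :governedBy ) .
```

The last role follows from the path $(\mathit{partOf}^*\cdot\mathit{locatedIn})^*\cdot\mathit{governedBy}$. If the stars are merged, a *partOf* edge followed by a *governedBy* edge is accepted too, which the ontology does not justify. Keeping the stars nested is correct, but copies subexpressions at every step. One may hope to avoid the copies: SHACL can name a shape and reuse it, and it offers negation, counting and inverse paths. We ask how much these features can save.

Several lines of work come close to this question. Horrocks and Sattler [10] translate role axioms into automata, which may be exponentially large. Kazakov [11] shows that an exponential cost is inherent for satisfiability in a logic with more general chains and Boolean connectives. Kikot et al. [12] bound the size of query rewritings under OWL QL, where existential restrictions cause the difficulty. Bogaerts et al. [2] separate SHACL features by expressive power. None of these results bounds the size of SHACL rewritings under OWL EL⁻.

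On the side of formal languages, Gruber and Johannsen [9] prove that converting acyclic automata into regular expressions costs $n^{\Theta(\log n)}$; see [7] for the upper bound and [5] for sharper constants. This concerns one expression that must define the language exactly. A shapes graph may combine many expressions, none of which does so.

Our first contribution is a corrected rewriting, with a size bound in terms of the number of roles and the nesting depth of chains. Our second and main contribution is a matching lower bound. We show that the quasi-polynomial cost of [9] is paid again at each nesting level, and that it must be paid inside a single path expression, however many shapes are added. Thirdly, we determine what stratified recursion saves, both for existential constraints and in general. All bounds refer to the abstract syntax of [15], in which paths cannot share subexpressions. Section 7 discusses this assumption.

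## 2 Preliminaries

We follow [15], which builds on [4]. Logarithms are to base 2.

*Data Graphs.* A data graph $\mathcal A$ is a finite set of atoms $A(c)$ and $p(c,c')$, for concept names $A$, role names $p$ and individuals $c,c'$. Its *nodes* are the individuals occurring in it. Other individuals named in the ontology or shapes graph at hand count as isolated nodes. A *role* is a role name $p$ or an inverse $p^-$. A *walk* is a sequence of steps, each along a $p$-edge (with label $p$) or against one (with label $p^-$).

*SHACL.* Path expressions and shape expressions are given by

$$E::=p\mid p^-\mid E\cup E\mid E\cdot E\mid E^*,$$
$$\varphi::=c\mid s\mid A\mid\top\mid\neg\varphi\mid\varphi\sqcap\varphi\mid{\ge_n}E.\varphi\mid E=E'\mid E\neq E',$$

where $s$ is a shape name and $n\ge 1$. A node $y$ is an *$E$-successor* of $x$ if some walk from $x$ to $y$ has its label in the language of $E$. The *quantifier* ${\ge_n}E.\varphi$ asks for $n$ different $E$-successors satisfying $\varphi$. The *comparisons* $E=E'$ and $E\ne E'$ say that the two successor sets are equal and disjoint, respectively. We write $\exists$ for $\ge_1$, and use $\sqcup$ as the usual abbreviation.

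A *shapes graph* consists of constraints $s\gets\varphi$, at most one for each $s$, and targets $s(X)$, where $X$ is an individual, a concept name, $\top$, or $\exists r.\top$ for a role $r$. A data graph *validates* it if, for each target $s(X)$, every node satisfying $X$ satisfies $s$.

A shapes graph is *non-recursive* if no shape name depends on itself. It is *stratified* if its constraints are arranged in strata, such that each constraint uses only names from lower strata and, under an even number of negations, names from its own stratum. The strata are evaluated in order, each by iteration from the empty assignment to the least fixed point. Non-recursive shapes graphs are stratified.

The *size* of an object is its number of symbols. A name or a number counts as one symbol.

*Automata.* An automaton is a finite directed graph whose transitions carry roles or $\varepsilon$. A *run* may start and end in any state, unless we call it accepting.

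For a path expression $E$ we build an equivalent automaton $N_E$ in a standard way. Start with an edge labelled $E$ from the initial to the final state. Then expand edges repeatedly:

- a union becomes two parallel edges;
- a concatenation becomes two edges through a new state;
- a star $F^*$ becomes two $\varepsilon$-edges through a new state, which carries a loop labelled $F$.

The result has at most $|E|+1$ states. Each new state is attached only to the endpoints of an existing edge, so the underlying undirected graph has treewidth at most 2.

We use one fact about such graphs [17]: *a graph of treewidth at most 2 with $n$ vertices has a set of at most three vertices whose removal leaves only components with at most $n/2$ vertices.*

## 3 Ontology Language OWL EL⁻ and Chain Depth

An OWL EL⁻ TBox $\mathcal T$ consists of role inclusions $p'\sqsubseteq p$, chain axioms $p'\circ p\sqsubseteq p$, and concept axioms $C\sqsubseteq B$. Here $B$ is a concept name and

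$$C::=\top\mid A\mid c\mid \mathit{ran}(p)\mid C\sqcap C\mid\exists p.C,$$

where $\mathit{ran}(p)$ means $\exists p^-.\top$. We call $p$ *transitive* if $p\circ p\sqsubseteq p\in\mathcal T$. The closure of a data graph $\mathcal A$ under the axioms is denoted $\mathcal A_{\mathcal T}$.

The name on the right of an axiom *depends* on the names on its left, except that a chain axiom does not make $p$ depend on itself. The TBox is *acyclic* if this relation is. The exception is implicit in [15], whose acyclic examples and benchmarks contain chain axioms. All our TBoxes are acyclic.

**Definition 1.** The *level* $\mathit{lev}(p)$ of a role name is the maximum of

$$\{0\}\cup\{\mathit{lev}(p')\mid p'\sqsubseteq p\in\mathcal T\}\cup\{\mathit{lev}(p')+1\mid p'\circ p\sqsubseteq p\in\mathcal T,\ p'\ne p\},$$

increased by one if $p$ is transitive. The *chain depth* of $\mathcal T$ is the largest level. A shapes graph is *existential* if its constraints use roles of positive level only in the paths of quantifiers $\ge_1$.

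As in [10], we describe each role by a language. By induction along the dependencies, put

$$\mathit{Pre}(p)=\bigcup_{p'\circ p\sqsubseteq p\in\mathcal T,\ p'\neq p}L(p'),\qquad \mathit{Last}(p)=\{p\}\cup\bigcup_{p'\sqsubseteq p\in\mathcal T}L(p').$$

Let $L(p)=(\mathit{Pre}(p)^*\mathit{Last}(p))^+$ if $p$ is transitive, and $L(p)=\mathit{Pre}(p)^*\mathit{Last}(p)$ otherwise.

**Lemma 1.** *We have $p(c,c')\in\mathcal A_{\mathcal T}$ iff $\mathcal A$ has a directed path from $c$ to $c'$ with label in $L(p)$.*

*Proof.* The relations defined by these languages contain the role atoms of $\mathcal A$ and satisfy all role axioms. Concept axioms derive no role atoms. This gives one direction. Conversely, induction along the dependencies shows that the axioms contract any path with label in $L(p)$ to a $p$-atom. ∎

**Example 1.** For $\{a\circ b\sqsubseteq b,\ b\circ p\sqsubseteq p\}$ we have $L(p)=(a^*b)^*p$. The substitution in [15, Section 5] gives $(a\cup b)^*p$, which wrongly accepts $ap$. For $\{a\circ b\sqsubseteq b,\ b\sqsubseteq p\}$ we have $L(p)=p\cup a^*b$. The substitution gives $p\cup b$, which misses $ab$. Thus Lemma 2 of [15], as printed, fails in both directions.

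## 4 The Cost of Combining SHACL and OWL

**Definition 2.** A shapes graph $\mathcal S'$ is a *rewriting* of $\mathcal S$ under $\mathcal T$ if, for every data graph $\mathcal A$, the graph $\mathcal A$ validates $\mathcal S'$ exactly when $\mathcal A_{\mathcal T}$ validates $\mathcal S$.

Despite Example 1, rewritings exist for acyclic TBoxes, as asserted in [15].

**Theorem 1.** *Let $d\ge1$ and $k\ge2d$. Let $\mathcal T$ be an acyclic OWL EL⁻ TBox with at most $k$ role names and chain depth at most $d$. Let $\mathcal S$ be a non-recursive shapes graph, and let $n$ be the total size of $\mathcal T$ and $\mathcal S$.*

*(a) There is a non-recursive rewriting of size $n\cdot2^{O(d\log^2(k/d))}$.*

*(b) If $\mathcal S$ is existential, there is a stratified rewriting of size $n\cdot2^{O(d\log(k/d))}$.*

*Without any assumption on the depth, there is a non-recursive rewriting of size $n\cdot 2^{O(k)}$.*

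For the lower bounds, two fixed shapes graphs suffice. Both belong to SHACL Core, and the first is existential:

$$\mathcal S_\exists:\quad s\gets\neg\exists g^*.A\ \text{ with target }s(B),\qquad\qquad \mathcal S_{\ne}:\quad s\gets (g^*\ne f)\ \text{ with target }s(\exists f.\top).$$

**Theorem 2.** *For all $d,h\ge1$ there is an acyclic OWL EL⁻ TBox $\mathcal T_{d,h}$, consisting of role axioms only, with chain depth $d$ and at most $72\,d\,2^{5h}$ role names, under which the following hold.*

*(a) Every non-recursive rewriting of $\mathcal S_\exists$ contains a path expression of size at least $2^{dh^2/2}-1$.*

*(b) Every stratified rewriting of $\mathcal S_{\neq}$ contains a path expression of size at least $2^{dh^2/2}-1$.*

*(c) Every stratified rewriting of $\mathcal S_\exists$ has size at least $2^{dh-3}$.*

The two theorems match.

**Corollary 1.** *There is a constant $c$ such that the following holds for all $d\ge1$ and $k\ge cd$. Consider non-recursive shapes graphs and acyclic TBoxes with at most $k$ role names and chain depth at most $d$, of total size at most $k^3$. The worst-case size of a smallest rewriting is:*

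| Input shapes | Non-recursive rewriting | Stratified rewriting |
|---|---|---|
| existential | $2^{\Theta(d\log^2(k/d))}$ | $2^{\Theta(d\log(k/d))}$ |
| arbitrary | $2^{\Theta(d\log^2(k/d))}$ | $2^{\Theta(d\log^2(k/d))}$ |

*If the depth is unrestricted, all four entries are $2^{\Theta(k)}$.*

*Proof.* The upper bounds follow from Theorem 1, because $k\le(k/d)^d$. For the lower bounds, apply Theorem 2 with $h=\lfloor\frac15\log(k/(72d))\rfloor$. The TBox has size $O(k^2)$. For unrestricted depth, take $h=1$ and $d=\lfloor k/2304\rfloor$. ∎

We prove Theorem 1 in Section 5 and Theorem 2 in Section 6.

## 5 Rewriting Techniques

We treat one level at a time. Within a level we use repeated squaring, as is usual for acyclic automata [7]. Let $k_j$ be the number of role names of level $j$. Sums below range over the non-empty levels.

**Lemma 2.** *Each $L(p)$ has a path expression $E_p$ of size $2^{O(\sum_j\log^2(2k_j))}$, and an automaton with $2^{O(\sum_j\log(2k_j))}$ states and transitions.*

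*Proof.* Fix a level $j$. Let $\sigma$ be one plus the total size of the expressions, or automata, already built for lower levels. For $p$ of level $j$, put $F_p=\mathit{Pre}(p)^*$. If $p$ is transitive, put $G_p=L(p)$. Otherwise, let $G_p$ be the union of $\{p\}$ and all $L(p')$ with $p'\sqsubseteq p\in\mathcal T$ and $\mathit{lev}(p')<j$.

By Definition 1, both $F_p$ and $G_p$ are built from $p$ and lower levels only, and have descriptions of size $O(\sigma)$. Unfolding the definition of $L(p)$ gives

$$L(p)=\bigcup F_{p_0}\cdots F_{p_i}\,G_{p_i}.\tag{1}$$

The union ranges over sequences $p=p_0,\dots,p_i$ of level-$j$ names in which each name after the first is included in its predecessor by an axiom. Acyclicity gives $i<k_j$.

For an automaton, take one state for each name of level $j$ and one final state. Give the state $p'$ a loop reading $\mathit{Pre}(p')$, an exit to the final state reading $G_{p'}$, and $\varepsilon$-transitions to its direct subroles of level $j$. All automata of this level together have size $O(k_j^3\sigma)$.

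For an expression, define a matrix $U$ indexed by the names of level $j$. Put $U[p,p]=\{\varepsilon\}$ and $U[p,p']=F_p$ if $p'\sqsubseteq p\in\mathcal T$, and leave the other entries empty. Square $U$ a total of $\lceil\log k_j\rceil$ times, using union and concatenation, to obtain $U'$. By (1), $L(p)=\bigcup_{p'}U'[p,p']F_{p'}G_{p'}$.

The syntax has no symbols for $\varepsilon$ and $\emptyset$. For each language we therefore keep an expression for its non-empty words, if it has any, and record whether it contains $\varepsilon$. A concatenation is then written as $X\cdot Y\cup X\cup Y$, with each term present only if needed. This costs a constant factor. Each squaring thus multiplies the size by $O(k_j)$, and the whole level multiplies $\sigma$ by $2^{O(\log^2(2k_j))}$. ∎

*Proof of Theorem 1.* The function $x\mapsto\log^2(2x+4)$ is concave for $x\geq 0$, so

$$\sum_j\log^2(2k_j)\le(d+1)\log^2\Big(\frac{2k}{d+1}+4\Big)=O(d\log^2(k/d)).$$

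In the same way, $\sum_j\log(2k_j)=O(d\log(k/d))$. Both sums are also $O(k)$.

For (a) and the final claim, we use the construction of [15] with the paths $E_p$. Given a concept or shape expression $\varphi$, obtain $\hat\varphi$ by replacing each concept name $B$ by a fresh shape name $s_B$, each $p$ by $E_p$, and each $p^-$ by the inverse of $E_p$. The rewriting has the following parts:

- $s_B\gets B\sqcup\bigsqcup_{C\sqsubseteq B\in\mathcal T}\hat C$, for each concept name $B$ of the input;
- $s\gets\hat\varphi$, for each constraint $s\gets\varphi$ of $\mathcal S$;
- $s'\gets\neg\hat X\sqcup s$ with target $s'(\top)$, for each target $s(X)$ of $\mathcal S$, where $s'$ is fresh.

It is non-recursive, since $\mathcal T$ is acyclic and $\mathcal S$ is non-recursive. By Lemma 1, each substituted path has the same successors in $\mathcal A$ as the original has in $\mathcal A_{\mathcal T}$. By induction along the dependencies, $s_B$ holds exactly at the instances of $B$ in $\mathcal A_{\mathcal T}$. The same induction shows that every $\hat\varphi$ has in $\mathcal A$ the meaning that $\varphi$ has in $\mathcal A_{\mathcal T}$. Lemma 2 bounds the size.

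For (b), treat each subexpression $\exists E.\varphi$ differently. Substitute the automata of Lemma 2, or their inverses, into $N_E$. Introduce a shape name $s_q$ for each state $q$. Define it as the disjunction of $\exists r.s_{q'}$ for each $r$-transition from $q$ to $q'$, of $s_{q'}$ for each $\varepsilon$-transition, and, if $q$ is final, of a name for $\hat\varphi$.

These constraints form one stratum. In its least fixed point, the name of the initial state expresses $\exists E.\varphi$. All remaining paths use only roles of level 0, and each of these is replaced by a union of at most $k$ roles. ∎

## 6 Lower Bounds

The argument for Theorem 2(a,b) has two steps. First we show that a short path expression cannot follow all of the entailed paths without also following defective ones. Then we build data graphs in which no combination of shapes can make up for this.

### 6.1 The Ontology

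Let $\ell=2^h$ and $W=6\ell^2$. Let $H$ be the directed graph with layers $V_0,\dots,V_{\ell+1}$ and all edges from each layer to the next. The layers $V_0$ and $V_{\ell+1}$ consist of a single *source* and a single *sink*. Each other layer has $W$ vertices. Thus $H$ has fewer than $\ell W^2$ edges.

For $1\le j\le d$ we use role names $g_j$ and $z_j$, and names $a^j_e$ and $r^j_e$ for each edge $e$ of $H$. The TBox $\mathcal T_{d,h}$ consists of the axioms

$$\begin{aligned}
a^j_e\circ r^j_e&\sqsubseteq r^j_e,\\
g_{j-1}\circ r^j_e&\sqsubseteq r^j_e&&\text{if }j\ge2,\\
r^j_{e'}&\sqsubseteq r^j_e&&\text{if }e'\text{ starts where }e\text{ ends},\\
r^j_e&\sqsubseteq g_j&&\text{if }e\text{ leaves the source},\\
z_j&\sqsubseteq r^j_e&&\text{if }e\text{ enters the sink}.
\end{aligned}$$

We put $g=g_d$. The TBox is acyclic, and $r^j_e$ and $g_j$ have level $j$. There are at most $2d\ell W^2=72d\ell^5$ role names.

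We call $a^j_e$ and $z_j$ the *letters of tier $j$*, and write $\Sigma$ for the set of all letters.

**Definition 3.** The only *hard word* of tier 0 is $\varepsilon$. A hard word of tier $j\geq 1$ has the form

$$a^j_{e_0}\,y_1\,a^j_{e_1}\,y_2\cdots y_\ell\,a^j_{e_\ell}\,z_j,$$

where $e_0,\dots,e_\ell$ is a path from the source to the sink and each $y_t$ is a hard word of tier $j-1$.

A *clash* is a word $a^j_e\,y\,a^j_{e'}$ in which $y$ has only letters of tiers below $j$, and the end of $e$ and the start of $e'$ are different vertices of the same layer.

**Lemma 3.** *Every hard word of tier $d$ belongs to $L(g)$. No word of $L(g)^*\cap\Sigma^*$ contains a clash as a factor.*

*Proof.* The language $L(g_j)\cap\Sigma^*$ is the union of the languages $K_{e_0}^*\cdots K_{e_\ell}^*z_j$ over all source-to-sink paths. Here $K_e$ consists of $a^j_e$ and, if $j\ge2$, the words of $L(g_{j-1})\cap\Sigma^*$. The first claim follows by induction.

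In a word of $L(g)^*\cap\Sigma^*$, every occurrence of $a^j_e$ lies in a factor from $L(g_j)$. This factor ends with $z_j$. If the occurrence is followed by lower-tier letters and then by $a^j_{e'}$, that letter therefore lies in the same factor. So $e$ and $e'$ belong to one path of $H$, and a path has only one vertex in each layer. ∎

### 6.2 Short Paths Make Mistakes

Separators have been used for bounds on regular expressions before [7,8], and for $d=1$ the next lemma is a variant of the bounds in [5,9]. The point here is that the cost multiplies across tiers.

**Lemma 4.** *Let $N$ be an automaton over $\Sigma$ of treewidth at most 2. Suppose that $N$ has a run on every hard word of tier $d$, but on no clash. Then $N$ has at least $2^{dh^2/2}$ states.*

*Proof.* Say that a state $q$ has *type* $(j,v)$ if some run on a word $a^j_e\,y\,a^j_{e'}$ visits $q$ after the first letter and before the last. Here $y$ must have only letters of tiers below $j$, the edge $e$ must end in $v$, and $e'$ must start in $v$. Splicing two such runs at $q$ shows:

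$(*)$ For each state, tier $j$ and layer $V_t$, there is at most one $v\in V_t$ such that the state has type $(j,v)$.

Let $1\le j\le d$, and let $J\subseteq\{1,\dots,\ell\}$ be an interval whose length is a power of two. A *$(j,J)$-piece* assigns to each $t\in J$ a vertex $v_t\in V_t$ and a hard word $y_t$ of tier $j-1$. A *typed run* on the piece consists of a run on each $y_t$, all of whose states have type $(j,v_t)$. The runs on $y_t$ and $y_{t+1}$ must be joined by a transition labelled $a^j_{(v_t,v_{t+1})}$.

Hard words of tier $j$ correspond bijectively to $(j,\{1,\dots,\ell\})$-pieces. By the definition of types, every run on a hard word contains a typed run on its piece.

For a set $Q$ of states, let $P(Q,j,J)$ be the probability that a uniformly random $(j,J)$-piece has a typed run within $Q$. We claim that

$$P(Q,j,J)\le|Q|^2\,\ell^{-\rho},\qquad\text{where }\rho=(j-1)h+\log|J|.\tag{2}$$

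We use lexicographic induction on $(j,|J|,|Q|)$. The claim is trivial if $Q$ is empty, or if $j=|J|=1$.

Suppose $|J|=1$ and $j\ge2$. A typed run then contains a run on a uniformly random hard word of tier $j-1$. Hence $P(Q,j,J)\le P(Q,j-1,\{1,\dots,\ell\})$, and both sides have the same $\rho$.

Suppose $|J|\ge2$. Choose $S\subseteq Q$ with $|S|\le3$ such that every component $Q_i$ of $Q\setminus S$ has at most $|Q|/2$ states. There are two kinds of typed runs within $Q$.

- A run that avoids $S$ lies in one component. Such a run exists with probability at most $\sum_i|Q_i|^2\ell^{-\rho}\le\frac12|Q|^2\ell^{-\rho}$.
- Otherwise, the run visits $S$ while reading some $y_t$. Then a state of $S$ has type $(j,v_t)$, which for fixed $t$ has probability at most $3/W$ by $(*)$. Moreover, the piece has a typed run within $Q$ on the half of $J$ that does not contain $t$. This event is independent of $v_t$ and has probability at most $|Q|^2\ell^{-(\rho-1)}$. Summing over $t$ gives at most
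$$\ell\cdot\frac{3}{W}\cdot|Q|^2\ell^{-(\rho-1)}=\tfrac12|Q|^2\ell^{-\rho}.$$

This proves (2). Now let $Q$ be the set of all states, $j=d$ and $J=\{1,\dots,\ell\}$. The probability is 1, so $|Q|^2\ge\ell^{dh}=2^{dh^2}$. ∎

Call a shapes graph *short* if each of its path expressions has size less than $2^{dh^2/2}-1$. For the rest of this subsection and the next, fix a short shapes graph $\mathcal S'$.

Each path expression $E$ of $\mathcal S'$ gives two automata over $\Sigma$. The *forward automaton* keeps the transitions of $N_E$ labelled by $\varepsilon$ or a letter. The *backward automaton* keeps those labelled by $\varepsilon$ or an inverse letter, reverses them, and replaces each $a^-$ by $a$. We apply a looping argument in the spirit of [6] to all these automata at once.

**Lemma 5.** *There are a non-empty word $u\in L(g)^*\cap\Sigma^*$ and a finite set $Z\subseteq\Sigma^*$ of words, each containing a clash, with the following property. Whenever a forward or backward automaton has a run from $q$ to $q'$ on $u$, it has one from $q$ to $q'$ on a word of $Z$.*

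*Proof.* Let $w$ be the concatenation of all hard words of tier $d$. Let $u=w^m$, where $m\geq 1$ is at least the number of states of each automaton. Then $u\in L(g)^*$ by Lemma 3.

A run on $u$ changes its strongly connected component fewer than $m$ times. So it reads some copy of $w$ inside one component. That component has a run on every hard word of tier $d$, has treewidth at most 2, and has fewer than $2^{dh^2/2}$ states. By Lemma 4 it has a run on a clash.

Using strong connectivity, insert into the original run a cycle that contains this run on a clash. Put the resulting label into $Z$. One word for each automaton and pair $q,q'$ suffices. ∎

### 6.3 Ladders

We now hide one bit of information in a data graph. The device is a twisted double cover, an idea familiar from Cai, Fürer and Immerman [3].

Take *junctions* $o_0,\dots,o_R$. Connect $o_{i-1}$ to $o_i$ by a *block* of internally disjoint directed paths: one spelling $u$, and two for each word of $Z$. Of each such pair of paths, choose one and mark its first edge. The junction $o_i$ has *position* $i$, and the inner nodes of the block before it have position $i-\frac12$.

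The *ladder* has two nodes $(v,0)$ and $(v,1)$ for each node $v$ of this graph, with the position of $v$. An unmarked edge from $v$ to $v'$ gives equally labelled edges from $(v,b)$ to $(v',b)$, for $b\in\{0,1\}$. A marked edge gives edges from $(v,b)$ to $(v',1-b)$ instead.

To make inverse roles useless, we add two *hubs* $\alpha$ and $\omega$. For every letter, there is an edge from $\alpha$ to every ladder node and hub, and an edge from every ladder node and hub to $\omega$. Call the resulting data graph $\mathcal D_R$. We choose its nodes outside the individuals named in $\mathcal S'$, so those individuals are isolated.

The *fibres* are the pairs $\{(v,0),(v,1)\}$, and the singletons of hubs and isolated nodes. Let $\theta$ be the automorphism that swaps the two nodes of every pair. We record two properties.

**(P1)** In the closure of $\mathcal D_R$ under $\mathcal T_{d,h}$, the node $(o_R,b')$ is a $g^*$-successor of $(o_0,b)$ iff $b=b'$.

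Indeed, a directed path between these nodes cannot enter $\alpha$ or leave $\omega$, so it avoids the hubs. If it uses a word of $Z$, its label contains a clash. Otherwise its label is $u^R$ and it preserves $b$. Lemmas 1 and 3 give the claim.

**(P2)** Every walk can be copied, with the same label and through the same fibres, so as to start at any chosen node of its first fibre. Alternatively, it can be copied so as to end at any chosen node of its last fibre.

This holds for single steps by construction, and so for all walks.

Call a walk in $\mathcal D_R$ *loose* if it has steps in both directions, or visits a hub, or visits the fibres of two different junctions.

**Lemma 6.** *Let $E$ occur in $\mathcal S'$. Suppose $N_E$ has a run from $q$ to $q'$ on the label of a loose walk from fibre $F$ to fibre $F'$. Then, for all $x\in F$ and $x'\in F'$, it has a run from $q$ to $q'$ on the label of some walk from $x$ to $x'$.*

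*Proof.* Suppose first that the walk has steps in both directions. Then its own label can be read from $x$ to $x'$, as follows. Every ladder node and hub has both an outgoing and an incoming edge for each letter, so we can always take the next step. If the last step is forward, use an earlier backward step to move to $\alpha$, stay there using its loops, and go to $x'$ in the last step. If the last step is backward, use $\omega$ in the same way.

Suppose next that the walk visits a hub. Split it there. By (P2), copy the first part to start at $x$ and the second to end at $x'$. The copies meet at the hub.

In the remaining case, the walk traverses a whole block in one direction. Copy the part before the block to start at $x$, and the part after it to end at $x'$. By Lemma 5, applied to the forward or backward automaton if the block is traversed along $u$, the run can cross the block on a word of $Z$ without changing its states at the two junctions. One of the two paths for this word preserves $b$ and the other flips it. So one of them joins the copied parts. ∎

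*Proof of Theorem 2(a).* Suppose that $\mathcal S'$ is a short non-recursive rewriting of $\mathcal S_\exists$. For each target $s(X)$, unfold all shape names in $\neg X\sqcup s$. A data graph validates $\mathcal S'$ iff the resulting expressions hold at all nodes. Let $\nu$ bound their nesting depth of quantifiers, and put $R=4\nu+1$. For $\tau\in\{0,1\}$, let

$$\mathcal A_\tau=\mathcal D_R\cup\{B((o_0,0)),\ A((o_R,\tau))\}.$$

By (P1), $\mathcal A_1$ validates $\mathcal S'$ and $\mathcal A_0$ does not.

Call a ladder node *$i$-left* if its position is less than $R-2i$, and *$i$-right* if its position is greater than $2i$. Hubs and isolated nodes count as both. For $i\le\nu$, every fibre is $i$-left or $i$-right. We show the following for every subexpression $\varphi$ of quantifier depth at most $i\le\nu$.

1. If $x$ is $i$-left, then $\varphi$ holds at $x$ in $\mathcal A_0$ iff it holds at $x$ in $\mathcal A_1$.
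2. If $x$ is $i$-right, then $\varphi$ holds at $x$ in $\mathcal A_0$ iff it holds at $\theta(x)$ in $\mathcal A_1$.

For concept names and individuals this is immediate. Comparisons depend only on the role atoms, which are the same in both graphs and are preserved by $\theta$. The Boolean cases are clear.

Consider ${\ge_n}E.\psi$, where $\psi$ has depth at most $i-1$. By induction, each fibre contains equally many $\psi$-nodes in both graphs. Let $x$ be $i$-left and let $F$ be a fibre.

- If $F$ is $(i-1)$-left, the same nodes of $F$ satisfy $\psi$ in both graphs.
- Otherwise $F$ has position at least $R-2i+2$, so every walk from $x$ to $F$ is loose. By Lemma 6, either both nodes of $F$ are $E$-successors of $x$, or neither is.

In either case, $F$ contributes equally many $E$-successors satisfying $\psi$ in both graphs. This proves 1. The proof of 2 is symmetric, since $\theta$ maps the $E$-successors of $x$ onto those of $\theta(x)$.

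The unfolded expressions hold everywhere in $\mathcal A_1$. By 1 and 2 they hold everywhere in $\mathcal A_0$, a contradiction. ∎

A recursive shape could carry the hidden bit along the ladder from a marked node. A disjointness constraint lets us do without marked nodes.

*Proof of Theorem 2(b).* Suppose that $\mathcal S'$ is a short stratified rewriting of $\mathcal S_{\ne}$. For $\tau\in\{0,1\}$, let

$$\mathcal A_\tau=\mathcal D_3\cup\{f((o_0,b),(o_3,b\oplus\tau))\mid b\in\{0,1\}\}.$$

Again, by (P1), $\mathcal A_1$ validates $\mathcal S'$ and $\mathcal A_0$ does not. The map $\theta$ is an automorphism of both graphs. Property (P2) extends to copying walks from either graph into the other.

Call a ladder fibre *left* if its position is less than 1, and *right* if its position is greater than 2. For a node $x$, define an involution $\pi_x$ on the nodes. If $x$ is left, it swaps the nodes within each right fibre. If $x$ is right, it swaps the nodes within each left fibre. Otherwise it is the identity. We claim that, for every $E$ in $\mathcal S'$,

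$$y\text{ is an }E\text{-successor of }x\text{ in }\mathcal A_0\iff\pi_x(y)\text{ is an }E\text{-successor of }x\text{ in }\mathcal A_1.\tag{3}$$

Take a walk from $x$ to $y$ in $\mathcal A_0$ with an accepting run of $N_E$. Cut it into *segments* at its steps labelled $f$ or $f^-$. There are three cases.

- *Some segment is loose.* Copy the part before it into $\mathcal A_1$ so as to start at $x$, and the part after it so as to end at $\pi_x(y)$. Lemma 6 joins the two parts.
- *No segment is loose, and there is no step labelled $f$ or $f^-$.* The walk also exists in $\mathcal A_1$. It does not connect a left and a right fibre, so $\pi_x(y)=y$.
- *No segment is loose, and there is such a step.* Each segment touches the fibre of $o_0$ or $o_3$, and visits no other junction and no hub. So it lies entirely in left fibres or entirely in right fibres. Applying $\pi_x$ to all nodes gives a walk in $\mathcal A_1$ from $x$ to $\pi_x(y)$ with the same label.

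The converse is symmetric, which proves (3).

Now give both graphs the same assignment of shape names, constant on each fibre. By structural induction, every subexpression of $\mathcal S'$ is constant on fibres and has the same value in both graphs. Constancy follows from the automorphism $\theta$. Agreement on quantifiers and comparisons follows from (3), because $\pi_x$ is a bijection that preserves fibres and does not depend on $E$.

Starting from the empty assignment, the two fixed-point computations therefore agree at every step. The targeted nodes are also the same. So $\mathcal A_0$ validates $\mathcal S'$ iff $\mathcal A_1$ does, a contradiction. ∎

### 6.4 Recursion and Existential Constraints

The remaining bound adapts the fooling-set argument for set disjointness from communication complexity [14]. We arrange the data so that all information must pass through one place.

*Proof of Theorem 2(c).* Let $X=V_1^d$ and $M=|X|=W^d\geq 24$. For $v\in V_1$, let $e(v)$ be the edge from the source to $v$. For $x\in X$, put

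$$u_x=a^d_{e(x_d)}\cdots a^1_{e(x_1)},$$

and choose $w_x$ such that $u_xw_x$ is a hard word of tier $d$. If $x_j\ne y_j$, then $u_xw_y$ contains a clash, because the first letter of tier at least $j$ in $w_y$ is some $a^j_e$ with $e$ starting in $y_j$. By Lemma 3, $u_xw_y\in L(g)^*$ iff $x=y$.

Let $\Gamma$ consist of a node $o$ and, for each $x\in X$, a path from a node $b_x$ to $o$ spelling $u_x$ and a path from $o$ to a node $c_x$ spelling $w_x$. The paths share only $o$. Hard words of tier $d$ have length at most $(2\ell)^d<M$, so $\Gamma$ has at most $M^2$ nodes.

Let $\mathcal S'$ be a stratified rewriting of $\mathcal S_\exists$, of size $m$. We may assume $m\le M$. Replace each node of $\Gamma$ by $\kappa\geq 1$ fresh copies, where $\kappa$ is at least every number occurring in $\mathcal S'$. Replace each edge by all edges between the corresponding copies. For $Y,Y'\subseteq X$, obtain $\mathcal A_{Y,Y'}$ by asserting $B$ at all copies of $b_x$ for $x\in Y$, and $A$ at all copies of $c_y$ for $y\in Y'$. Then

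$$\mathcal A_{Y,Y'}\text{ validates }\mathcal S'\iff Y\cap Y'=\emptyset.\tag{4}$$

By symmetry, the copies of a node behave alike throughout the evaluation, so we speak of nodes of $\Gamma$ and isolated nodes only. The *left side* consists of the paths into $o$, including $o$, and the isolated nodes. The other nodes form the *right side*.

The role atoms do not depend on $Y$ and $Y'$, so neither do the values of comparisons. A quantifier $\psi={\ge_n}E.\varphi$ holds at a node iff some walk with label in the language of $E$ leads from it to a $\varphi$-node, where for $n\ge2$ the walk must be non-empty. This is because a non-empty walk reaches all $\kappa$ copies of its last node.

For each occurrence $\psi$ of a quantifier, each state $q$ of its automaton $N_E$, and each side, define a Boolean *signal*. It is true iff some walk from $o$ to a $\varphi$-node on that side takes $N_E$ from $q$ to the final state. There are at most $2m$ signals. Every walk between the sides visits $o$. Hence the values of $\psi$ on one side are determined by the values of $\varphi$ on that side and the signals of the other side.

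Iterate each stratum for $\lambda=m(M^2+m)$ rounds, which suffices to reach its fixed point. While the stratum containing $\psi$ is iterated, the set of $\varphi$-nodes only grows or only shrinks, according to the parity of the negations above $\psi$. So each signal of $\psi$ changes at most once during these rounds, and has at most $2\lambda+2$ possible histories. Call the collection of all these histories the *record* of the data graph.

Suppose that $\mathcal A_{Y,X\setminus Y}$ and $\mathcal A_{Y',X\setminus Y'}$ have the same record, and consider $\mathcal A_{Y,X\setminus Y'}$. By induction on strata, rounds and subexpressions, its left side evolves as in the first graph and its right side as in the second. Indeed, at each step a side has the same concept atoms, the same earlier values and the same incoming signals as in the respective graph.

Both of these graphs validate $\mathcal S'$ by (4), so all targets on both sides of $\mathcal A_{Y,X\setminus Y'}$ are satisfied. By (4) again, $Y\subseteq Y'$. Symmetrically $Y'\subseteq Y$.

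There are therefore at least $2^M$ records, so $2^M\le(2\lambda+2)^{2m}\le M^{8m}$. We conclude that

$$m\ge\frac{M}{8\log M}\ge\frac{\sqrt M}{8}\ge2^{dh-3}.\qquad∎$$

## 7 Discussion: Towards Small Rewritings

*Simpler input shapes.* The star in $\mathcal S_\exists$ and $\mathcal S_{\ne}$ is not essential. If we add $g\circ g\sqsubseteq g$ to the TBox, we can write $g$ in place of $g^*$, at the cost of one more level. The proofs are unchanged, since all relevant paths are non-empty.

*Recursive shapes.* For existential constraints and fixed chain depth, Theorem 1(b) gives polynomial rewritings. Theorem 2(a) rules these out without recursion, even at depth one. So recursion shortens rewritings of inputs that are themselves entirely acyclic. By Theorem 2(b), this benefit does not extend to `sh:disjoint`.

*Shared paths.* In the RDF encoding of SHACL, several paths may refer to the same blank node. This has no counterpart in the abstract syntax of [2,4,15], and our lower bounds do not count triples in such an encoding. In fact, with sharing, the equations of Section 3 describe all the languages $L(p)$ in space linear in the TBox. Theorem 2 shows that sharing shapes cannot replace sharing paths. It also applies to the result of unfolding shared nodes, for instance into the SPARQL property paths by which [13] defines their meaning.

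## 8 Conclusion and Outlook

Excluding existential restrictions from the right-hand side of axioms does not suffice for polynomial SHACL rewritings with written-out paths. The role axioms of acyclic OWL EL⁻ force size $2^{\Theta(k)}$ in the worst case, and chain depth governs the transition from quasi-polynomial to exponential size. We gave a corrected rewriting that meets these bounds up to constants in the exponent, and determined how the bounds change under stratified recursion.

Our results are asymptotic, and we have not optimised the constants. They do not imply large rewritings for the benchmarks of [15] or for ontologies in current use. It remains open what the best constants in the exponents are, and whether validators can evaluate shared paths efficiently enough to make the linear-size encoding practical.
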